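\documentclass[a4paper,twoside]{article}
\usepackage{a4}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{q_{\mathrm{acc}}}

\title{Undecidability of Piecewise Constancy under TV Regularization with Rectilinear Anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For data that are piecewise constant on a rectilinear grid, a theorem of Kirisits, Setterqvist and Scherzer reduces the $\ell^1$-anisotropic Rudin-Osher-Fatemi model in $\mathbb{R}^n$ to a finite quadratic program. We show that for $n\ge4$ no such reduction can be computed once the edges of the datum may be oblique. For data that are piecewise constant on rational polytopes it is undecidable whether the solution is piecewise constant, and also whether it vanishes. Computing $k$ digits of the minimal energy is PSPACE-complete. The proofs rest on a piecewise constant subgradient of the total variation that simulates a reversible register machine.
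\end{abstract}

\section{Introduction}\label{sec:intro}

We study the limits of exact solvability of the Rudin-Osher-Fatemi (ROF) model \cite{ROF92} with $\ell^1$-anisotropy. Given a datum $f$ on a cube $\Omega\subset\mathbb{R}^n$, this model asks for the minimizer of
\begin{equation}\label{eq:rof}
	\frac12\|u-f\|_{L^2}^2+\alpha J(u),\qquad J(u)=\int_\Omega\|\nabla u\|_{\ell^1}\,dx .
\end{equation}

If $f$ is piecewise constant on a rectilinear grid, then the minimizer is piecewise constant on the same grid. This was proved by \L{}asica, Moll and Mucha \cite{LMM17} for $n=2$ and by Kirisits, Setterqvist and Scherzer \cite{KSS19} for all $n$. The continuous problem then coincides with a problem on a weighted graph \cite{KS19}, which graph cuts solve exactly \cite{CD09}. It is natural to ask how much of this survives for data that are piecewise constant on arbitrary polytopes, such as the cells of a simplicial mesh. Crystalline facets are known to bend as well as break \cite{BNP99}, so one should not expect every solution to be piecewise constant. One might still hope for a criterion telling which solutions are, or for a finite-dimensional reformulation with a richer class of functions.

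Our main result, Theorem \ref{thm:main}, rules out both for $n\ge4$. There are a fixed polyhedral image $f_0$, a polytope $K$, a vector $v$ and a number $c$ with the following property. The minimizer for the datum
$$ f_0+c\,\one_{K+2^{-m}v} $$
takes infinitely many values if a certain universal machine accepts the input $m$, and it is zero otherwise. Theorem \ref{thm:pspace} is a quantitative counterpart. It states that computing the minimum of \eqref{eq:rof} up to an error $2^{-k}$ is PSPACE-complete. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no numerical method runs in time polynomial in the size of the datum and the number of correct digits. We are not aware of an earlier undecidability result for total variation minimization with polyhedral data.

In \cite{KSS19} the subgradients of $J$ that are piecewise constant on a grid are described by their primitives along lines parallel to the axes. We use this description to build subgradients instead, choosing the components of a vector field $z$ line by line. In the language of continuous maximal flows \cite{Str83}, $z$ exhausts so much capacity that an additional flow has to follow the run of a machine. A weak source can then be drained if and only if the run does not accept.

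Several ingredients come from elsewhere. Machines have been simulated by piecewise affine maps in \cite{Moo90,KCG94}, and by trajectories in polyhedral geometries in \cite{RTY94,AMP95}. Our setting has no prescribed trajectories, and it only allows us to impose order preserving relations. We deal with this by placing the computation on an unordered hyperplane, as Smale \cite{Sma76} did for competitive differential equations. The machine is laid out along a diagonal, as in orthogonal graph drawing \cite{ESW00}, and its reversibility is obtained from \cite{Mor96} and \cite{LMT00}.

Section \ref{sec:prelim} introduces the data, the model and the machines. In Section \ref{sec:field} we construct the vector field, prove that it simulates the machine, and deduce Theorems \ref{thm:main} and \ref{thm:pspace}. Section \ref{sec:conclusion} sums up.

\section{Mathematical preliminaries}\label{sec:prelim}

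\subsection{PCP functions}

The dimension $n$ is fixed and $\Omega\subset\mathbb{R}^n$ is an open cube with edges parallel to the axes. A \emph{rational polytope} is a bounded set defined by finitely many strict linear inequalities with rational coefficients. We write $f\in PCP(\Omega)$, for \emph{piecewise constant on polytopes}, if
\begin{equation}\label{eq:pcp}
	f=\sum_{i}c_i\one_{P_i}
\end{equation}
almost everywhere, with finitely many $c_i\in\mathbb{Q}$ and rational polytopes $P_i\subset\Omega$, which may overlap. An algorithm receives $f$ as the list of all these coefficients in binary. A function is \emph{finitely valued} if it agrees almost everywhere with a function of finite range.

An \emph{$x_j$-line} is the intersection of $\Omega$ with a line parallel to the $x_j$-axis. We integrate over $x_j$-lines using Lebesgue measure in the other $n-1$ coordinates. Inequalities between vectors are meant componentwise.

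\subsection{The $\ell^1$-anisotropic ROF model}

For $u\in L^2(\Omega)$ let
$$ J(u)=\sup\Big\{\int_\Omega u\divergence H\,dx: H\in C_c^\infty(\Omega,\mathbb{R}^n),\ \max_j|H_j|\le1\Big\}. $$
Dividing $u$ and $f$ by $\alpha$, we may assume $\alpha=1$. The minimizer of \eqref{eq:rof} is denoted by $u_f$ and the minimal value by $V(f)$. We use two standard facts.

First, $f-u_f$ is the $L^2$-projection of $f$ onto
$$ \partial J(0)=\Big\{g\in L^2(\Omega):\int_\Omega gu\,dx\le J(u)\text{ for all }u\in L^2(\Omega)\Big\}, $$
see \cite[Sec.~2.2]{KSS19}. By dilation and mollification it suffices to test with $u\in C^1(\overline\Omega)$. In particular, $u_f=0$ if and only if $f\in\partial J(0)$. Moreover,
\begin{equation}\label{eq:value}
	V(f)=\max_{g\in\partial J(0)}\Big(\int_\Omega fg\,dx-\frac12\|g\|_{L^2}^2\Big)=\frac12\|f\|_{L^2}^2-\frac12\|u_f\|_{L^2}^2 .
\end{equation}
The maximizer has norm at most $\|f\|_{L^2}$, so that
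\begin{equation}\label{eq:lipschitz}
	|V(f)-V(f')|\le\max\{\|f\|_{L^2},\|f'\|_{L^2}\}\,\|f-f'\|_{L^2}.
\end{equation}

Second, for almost every $t$ the set $\{u_f>t\}$ minimizes
$$ G_t(E)=J(\one_E)+\int_E(t-f)\,dx $$
among measurable $E\subset\Omega$, see \cite{Cha04,CD09}. If $|f|\le\bar f$ for a constant $\bar f$, then $|u_f|\le\bar f$ and the coarea formula gives
\begin{equation}\label{eq:levels}
	V(f)=\frac12\|f+\bar f\|_{L^2}^2+\int_{-\bar f}^{\bar f}\min G_t\,dt .
\end{equation}

We call a measurable vector field $z:\Omega\to[-1,1]^n$ \emph{admissible} if, for every $j$ and on every $x_j$-line, $z_j$ is $2$-Lipschitz and vanishes at both ends. Its \emph{deficit} is the functional
$$ D(u)=J(u)-\int_\Omega u\divergence z\,dx . $$
Integration by parts shows that $D(u)$ is the integral, over the lines $L$ of all $n$ directions, of a quantity $d(L)\ge0$. For $u\in C^1(\overline\Omega)$ and an $x_j$-line $L$ it is
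\begin{equation}\label{eq:dsmooth}
	d(L)=\int_L\big(|\partial_ju|+z_j\partial_ju\big)\,dx_j .
\end{equation}
For a set $E$ of finite perimeter we write $D(E)=D(\one_E)$. Up to null sets, almost every line meets $E$ in finitely many separated intervals \cite[Sec.~3.11]{AFP00}, and
\begin{equation}\label{eq:dset}
	d(L)=\sum_{\text{lower ends in }\Omega}(1+z_j)+\sum_{\text{upper ends in }\Omega}(1-z_j).
\end{equation}
In both cases the deficit bounds the total variation in any open set on which $z=0$.

\subsection{Register machines}

A \emph{machine} consists of finitely many states, among them an initial state $q_0$ and an accepting state $\acc\ne q_0$, a rational initial point $s^0\in(-\frac14,\frac14)^2$, and finitely many instructions. An \emph{instruction} $\iota=(p,I,\varphi,q)$ \emph{leaves} a state $p\ne\acc$ and \emph{enters} a state $q$. Here $I=I_1\times I_2$ is a nonempty open rational rectangle and
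$$ \varphi(s)=(\varphi_1(s_1),\varphi_2(s_2)),\qquad\varphi_i(s_i)=\beta_is_i+\gamma_i,\qquad\beta_i,\gamma_i\in\mathbb{Q}. $$
The instruction applies to the configuration $(p,s)$ if $s\in I$, and it produces $(q,\varphi(s))$. A machine comes with rational parameters $0<\eta\le\frac1{16}$, $0<\theta\le1$ and $1<\lambda\le4$, and has to satisfy three conditions. The first two are the following.
\begin{itemize}
\item[(M1)] For every instruction, $I$ and $\varphi(I)$ lie in $(-\frac14,\frac14)^2$, $\frac12\le\beta_i\le\lambda$, and $\lambda\beta_1\beta_2\ge1+\theta$.
\item[(M2)] For every state there is an $i$ such that the intervals $I_i$ of the instructions leaving it have mutual distances at least $\eta$. There is also an $i$ such that the intervals $\varphi_i(I_i)$ of the instructions entering it have mutual distances at least $\eta$.
\end{itemize}
By (M2) the machine is deterministic and reversible. Its \emph{run} is the finite or infinite sequence $(q_m,s^m)$ obtained from $(q_0,s^0)$ by applying instructions for as long as possible. The machine \emph{accepts} if the run reaches $\acc$. The third condition is a safety margin.
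\begin{itemize}
\item[(M3)] For every $(q_m,s^m)$ in the run and every instruction leaving $q_m$, the square $\{s:\|s-s^m\|_{\ell^\infty}<\eta\}$ is contained in $I$ or disjoint from $I$.
\end{itemize}

\section{The vector field of a machine}\label{sec:field}

Fix a machine and let $n=4$. We shall represent the registers $s$, together with a small number $\delta>0$, by a line with transversal coordinates $(s_1,s_2,\delta-s_1-s_2)$. An instruction is carried out by a path of $24$ segments, each turn of which replaces one of the three transversal coordinates.

\paragraph{Nodes.} Replace every instruction $\iota=(p,I,\varphi,q)$ by a directed path $p=a_0,a_1,\ldots,a_6=q$ with five new vertices. The states and the new vertices are called \emph{nodes}. We identify the states and all $a_2,a_4$ with distinct numbers $-4,-8,\ldots$, and all $a_1,a_3,a_5$ with distinct numbers $4,8,\ldots$. Consecutive nodes thus have opposite signs. By (M2) the positive numbers can be assigned in such a way that the following holds. If $\iota$ and $\iota'$ leave the same state and $a_1<a_1'$, then
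\begin{equation}\label{eq:order1}
	s_1\le s_1'-\eta\quad\text{or}\quad s_2\ge s_2'+\eta\qquad\text{for all }s\in I,\ s'\in I'.
\end{equation}
If $\iota$ and $\iota'$ enter the same state and $a_5<a_5'$, then
\begin{equation}\label{eq:order2}
	s_1\ge s_1'+\eta\quad\text{or}\quad s_2\le s_2'-\eta\qquad\text{for all }s\in\varphi(I),\ s'\in\varphi'(I').
\end{equation}
Let $a_*$ be the largest modulus of a node, $R=a_*+12$ and $\Omega=(-R,R)^4$. We say that a number is \emph{at} the node $a$ with \emph{offset} $r$ if it equals $a+r\sgn a$ with $|r|<1$.

\paragraph{Wires.} Every arc $(a,b)=(a_{i-1},a_i)$ of the path of $\iota$ gives rise to four \emph{wires} $(a,b,j)$, $1\le j\le4$. They receive the numbers $k=4(i-1)+j\in\{1,\ldots,24\}$. The \emph{bundle} of $(a,b,j)$ consists of the $x_j$-lines on which $x_l$ is at $b$ for $l<j$ and at $a$ for $l>j$. So the four bundles of an arc surround the lines
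$$ (\ast,a,a,a),\qquad(b,\ast,a,a),\qquad(b,b,\ast,a),\qquad(b,b,b,\ast). $$
The \emph{bundle of a state} $q$ is the one around $(\ast,q,q,q)$. Two distinct wires have lines in common only if they are the first wires of instructions leaving the same state, or the last wires of instructions entering the same state.

The \emph{label} $y\in(-1,1)^3$ of a line in a bundle lists the offsets of $x_{j+1},x_{j+2},x_{j+3}$, with indices modulo $4$. We parametrize the lines of $(a,b,j)$ by $t=x_j\sgn b$, which increases from $a$ to $b$. Note the following \emph{turning rule}. The point of the line $y$ where $x_j$ is at $b$ with offset $r$ lies on the line $(y_2,y_3,r)$ of the next wire, and its coordinate $x_{j+1}$ is at the initial node of that wire with offset $y_1$. After the last wire of $\iota$, the line $(y_2,y_3,r)$ belongs to the bundle of the state that $\iota$ enters.

For an instruction $\iota$ and $(s,\delta)\in\mathbb{R}^2\times\mathbb{R}$ define
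\begin{align*}
	(\xi_1,\xi_2,\xi_3)&=(s_1,\ s_2,\ \delta-s_1-s_2),\\
	(\xi_4,\xi_5,\xi_6)&=\big(\varphi_1(s_1),\ \varphi_2(s_2),\ \lambda\delta-\varphi_1(s_1)-\varphi_2(s_2)\big),
\end{align*}
and $\xi_{k+3}=\xi_k$ for $k\ge4$. Put $Y_k(s,\delta)=(\xi_k,\xi_{k+1},\xi_{k+2})$. The map $Y_1$ does not depend on $\iota$, and
\begin{equation}\label{eq:round}
	Y_{25}(s,\delta)=Y_1(\varphi(s),\lambda\delta).
\end{equation}
The factor $\lambda$ makes every turn order preserving.

\begin{lemma}\label{lem:monotone}
Each $Y_k$ is an affine bijection whose determinant has modulus at least $\frac14$. Write $\delta=\delta_k(y)$ and $\xi_{k+3}=\ell_k(y)$ as affine functions of $y=Y_k(s,\delta)$. Then the coefficients of $y_1,y_2,y_3$ lie in $[\frac14,2]$ for $\delta_k$ and are nonnegative for $\ell_k$. Each $s_i$ has the form $y_l$ or $\varphi_i^{-1}(y_l)$.
\end{lemma}
\begin{proof}
All assertions follow from (M1), the definition of $Y_k$ and the table
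$$
\begin{array}{c|c|c|c}
k&|\det Y_k|&\delta_k(y)&\ell_k(y)\\\hline
1&1&y_1+y_2+y_3&\varphi_1(y_1)\\
2&\beta_1&y_1+y_2+\varphi_1^{-1}(y_3)&\varphi_2(y_1)\\
3&\beta_1\beta_2&y_1+\varphi_1^{-1}(y_2)+\varphi_2^{-1}(y_3)&\lambda\delta_3(y)-y_2-y_3\\
\ge4&\lambda\beta_1\beta_2&(y_1+y_2+y_3)/\lambda&y_1
\end{array}
$$
In particular, $\ell_3$ has the coefficients $\lambda$, $\lambda/\beta_1-1$ and $\lambda/\beta_2-1$.
\end{proof}

Set $w_k=\ell_k+\theta\delta_k$. Let $\Lambda\ge1$ bound the sum of the three coefficients of $w_k$, for all $k$ and all instructions.

A line of the $k$-th wire of $\iota$ is \emph{active} for this wire if its label lies in $Y_k(I\times(0,\eta))$. On this set the components of $y$, as well as $\ell_k(y)$ and $w_k(y)$, have modulus less than $\frac12+5\eta<1$. By (M2) no line is active for two wires. A \emph{drain} is a line in the bundle of a state $q\ne\acc$ which is not active and whose label satisfies $y_1+y_2+y_3>0$.

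\paragraph{The field.} Let $\zeta:\mathbb{R}\to[-1,1]$ be the odd continuous function with
$$ \zeta(a-2)=-1,\qquad\zeta=1\text{ on }[a-1,a+1]\qquad(a=4,8,\ldots,a_*), $$
which vanishes on $[a_*+2,\infty)$ and is affine on the remaining intervals of $(0,\infty)$. We start from $z=0$ on the slab $S=\{x\in\Omega:x_1>a_*+2\}$ and $z_j(x)=\zeta(x_j)$ elsewhere, and make three changes.
\begin{itemize}
\item[(a)] Consider an active line $y$ of a wire $(a,b,j)$ with number $k$, and let $T=|b|+w_k(y)$. On its \emph{active segment} $1-|a|<t<T$ we put
$$ z_j\sgn b=\max\{-1,\,1-2(T-t)\}. $$
\item[(b)] On every drain we put $z_1=0$.
\item[(c)] Let $\tilde x_1=x_1-a_*-6$, and let $Q\subset S$ be the cube where $\tilde x_1,x_2,x_3,x_4\in(-1,3)$. Let $\omega$ interpolate the values $0,-1,1,0$ at the points $-1,0,1,2$ linearly and vanish outside $[-1,2]$. On $Q$ we put $z_j=\omega(x_j)$ for $j\ge2$. On the part of $Q$ where $x_2,x_3,x_4\in(0,1)$ we put
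$$ z_1=\begin{cases}\omega(\tilde x_1),&\tilde x_1\le1,\\ \min\{1,(2+x_2-\tilde x_1)^+\},&\tilde x_1\ge1.\end{cases} $$
\end{itemize}
No active line or drain meets $Q$. The values in (a) match $\zeta(t)=\zeta(x_j)\sgn b$ at both ends of the segment. Hence $z$ is admissible.

\paragraph{The datum.} Let the \emph{source} $K$ consist of the points $x$ on lines $y$ of the bundle of $q_0$ such that
$$ y>Y_1(s^0,0),\qquad0<x_1<y_1+y_2+y_3<\eta . $$
It is a rational polytope of volume $\eta^4/8$. The \emph{sink} is $O=\{x\in\Omega:x_1>R-1\}$. Note that $z=0$ on $O$. For rational $\varepsilon>0$ we define
\begin{equation}\label{eq:datum}
	f=\divergence z+\varepsilon\Big(\one_K-\frac{|K|}{|O|}\one_O\Big).
\end{equation}

\begin{remark}\label{rem:size}
Each $z_j$ is, almost everywhere, a sum of rational affine functions restricted to rational polytopes. We need $\mathcal{O}(a_*)$ terms for the initial field and for each wire or state, and a bounded number for (c). Therefore $f\in PCP(\Omega)$, and $f$ can be computed from the machine and $\varepsilon$ in polynomial time. The initial point $s^0$ enters only through a translation of $K$.
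\end{remark}

\begin{theorem}\label{thm:simulation}
Let $0<\varepsilon\le\theta^2/R$ and let $f$ be given by \eqref{eq:datum}.
\begin{itemize}
\item[(i)] If the machine does not accept, then $u_f=0$.
\item[(ii)] If it accepts after $M$ steps, then $\|u_f\|_{L^2}\ge\varepsilon\kappa^4/(2R)^2$, where $\kappa=\eta\Lambda^{-24M}/32$.
\item[(iii)] There is an $\varepsilon_0>0$, depending only on $R$, such that $u_f$ is not finitely valued if the machine accepts and $\varepsilon\le\varepsilon_0$.
\end{itemize}
\end{theorem}
\begin{proof}
We use three lemmas, which are proved below. Lemma \ref{lem:reject} gives $f\in\partial J(0)$ and hence (i). For the set $E$ of Lemma \ref{lem:accept}, the inclusion $f-u_f\in\partial J(0)$ yields
$$ (2R)^2\|u_f\|_{L^2}\ge\int_Eu_f\,dx\ge\int_Ef\,dx-J(\one_E)\ge\varepsilon\kappa^4, $$
which is (ii). Assertion (iii) follows from Lemmas \ref{lem:accept} and \ref{lem:bend}.
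\end{proof}

\begin{lemma}\label{lem:reject}
If the machine does not accept and $\varepsilon\le\theta^2/R$, then $f\in\partial J(0)$.
\end{lemma}
\begin{proof}
Let $u\in C^1(\overline\Omega)$ have mean value $\bar u$ on $O$. Since
$$ \int_\Omega fu\,dx=J(u)-D(u)+\varepsilon\int_K(u-\bar u)\,dx, $$
it suffices to prove
\begin{equation}\label{eq:poincare}
	\int_K(u-\bar u)\,dx\le\frac{R}{\theta^2}D(u).
\end{equation}

First we join every $x\in K$ to the sink by a path. The $x_1$-line through $x$ has a label $Y_1(s,\delta)$ with $\|s-s^0\|_{\ell^\infty}<\delta<\eta$, and it meets $K$ in a segment of length $\delta$. Let $\sigma^m$ be the image of $s$ under the affine maps of the first $m$ instructions of the run. By (M1),
$$ \|\sigma^m-s^m\|_{\ell^\infty}<\lambda^m\delta . $$
Suppose the path has reached the line $L_m$ with label $Y_1(\sigma^m,\lambda^m\delta)$ in the bundle of $q_m$, as is the case for $m=0$. If $L_m$ is a drain, the path follows it into $O$. Otherwise, since $q_m\ne\acc$, it is active for the first wire of an instruction $\iota$. Then $\sigma^m\in I$ and $\lambda^m\delta<\eta$. By (M3) we get $s^m\in I$, so $\iota$ is the next instruction of the run. The path now follows the active lines $L_{m,k}$ with labels $Y_k(\sigma^m,\lambda^m\delta)$, $1\le k\le24$, and turns off each of them at the final node of its wire with offset $\ell_k$. By the turning rule and \eqref{eq:round} it arrives on $L_{m+1}$. As $\lambda>1$, it reaches a drain $L_{m_*}$ for some finite $m_*=m_*(s,\delta)$.

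Next we estimate $u$ along the path. On $L_{m,k}$ the path runs from some $t_0>-|a|-1$ to $t_1=T-\theta\lambda^m\delta>t_0$. In between, $z_j\sgn b\le1-2\theta\lambda^m\delta\le1-2\theta\delta$. The integrand of \eqref{eq:dsmooth} is therefore at least $2\theta\delta$ times the negative part of $\partial_tu$, and $u$ drops by at most $d(L_{m,k})/(2\theta\delta)$. On a drain $L$ the variation of $u$ equals $d(L)$. Setting $d^*(L)=d(L)+\int_{L\cap O}|u-\bar u|\,dx_1$ and recalling that $L\cap O$ has length $1$, we obtain
\begin{equation}\label{eq:path}
	\delta\,\big(u(x)-\bar u\big)\le\frac1{2\theta}\sum_{m<m_*}\sum_{k=1}^{24}d(L_{m,k})+\eta\,d^*(L_{m_*}).
\end{equation}

The right-hand side depends only on $(s,\delta)$, and its integral with respect to $(s,\delta)$ bounds the left-hand side of \eqref{eq:poincare}. Fix $m$. The map $(s,\delta)\mapsto(\sigma^m,\lambda^m\delta)$ is affine, with determinant at least $(1+\theta)^m$ by (M1). The active lines of different wires are distinct, and $|\det Y_k|\ge\frac14$. Hence
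$$ \int_{\{m_*>m\}}\sum_{k=1}^{24}d(L_{m,k})\,ds\,d\delta\le4(1+\theta)^{-m}D(u). $$
Poincar\'e's inequality on the box $O$ gives $\int_O|u-\bar u|\le2R\int_O\|\nabla u\|_{\ell^1}\le2RD(u)$, and so
$$ \int_{\{m_*=m\}}d^*(L_m)\,ds\,d\delta\le(1+\theta)^{-m}(1+2R)D(u). $$
Finally, $\sum_m(1+\theta)^{-m}\le2/\theta$. The integral of the right-hand side of \eqref{eq:path} is thus at most
$$ \Big(\frac4{\theta^2}+\frac{2\eta(1+2R)}{\theta}\Big)D(u)\le\frac R{\theta^2}D(u), $$
because $\eta\le\frac1{16}$, $\theta\le1$ and $R\ge16$.
\end{proof}

\begin{lemma}\label{lem:accept}
If the machine accepts after $M$ steps, then there is a finite union of boxes $E\subset\Omega$ with $G_0(E)\le-\varepsilon\kappa^4$, where $\kappa=\eta\Lambda^{-24M}/32$.
\end{lemma}
\begin{proof}
Put $N=24M$ and $\mu=\eta/32$. List the wires of the instructions of the run in order as $W_1,\ldots,W_N$. A wire may occur many times. If $W_i$ is the $k$-th wire of the instruction applied to $(q_m,s^m)$, let $\bar y^i=Y_k(s^m,0)$ and $w^i=w_k$. Also let $\bar y^{N+1}=Y_1(s^M,0)$. Define
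$$ y^1=\bar y^1+(\kappa,\kappa,\kappa),\qquad y^{i+1}=\big(y^i_2,\,y^i_3,\,w^i(y^i)\big). $$
The $\bar y^i$ satisfy the same recursion, since $w_k=\ell_k$ where $\delta_k=0$. By Lemma \ref{lem:monotone} and induction,
\begin{equation}\label{eq:close}
	0\le y^i_l-\bar y^i_l\le\kappa\Lambda^{i-1}\le\mu\qquad(1\le i\le N+1,\ 1\le l\le3).
\end{equation}

For $W_i=(a,b,j)$ we define an open box $B_i$. In the direction of the wire it is given by
$$ -|a|-y_1^{i-1}<t<|b|+y_3^{i+1}, $$
with the convention $y_1^0=-1$. If $x_{j+l}$, $l=1,2,3$, is at the node $c$ on the bundle of $W_i$, then $x_{j+l}$ ranges between $c-2\sgn c$ and $c+y^i_l\sgn c$. This interval contains no number at another node, and it contains a number at $c$ if and only if its offset is less than $y_l^i$. Each of the four intervals defining $B_i$ has $\zeta=-1$ at its lower end and $\zeta=1$ at its upper end. As $\zeta$ is odd, this holds in terms of $x_j$ as well as $t$. Let $E=\bigcup_iB_i$. Its closure does not meet $S$.

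\emph{Step 1. If an active line or a drain $L$ with label $y$ meets $E$, then for some $i\le N$ it belongs to the bundle of $W_i$ and satisfies $y<y^i$.}

Let $L$ be active for $(a,b,j)$. For a drain, take $j=1$ and let $a$ be its state; $b$ will not be needed. Suppose that $L$ meets $B_i$, where $W_i=(a',b',j')$. All coordinates other than $x_j$ and $x_{j'}$ are then at the same nodes on $L$ as on the bundle of $W_i$. If $j'=j$, we are done. The case $|j-j'|=2$ is impossible, because the other two coordinates have equal signs on one of the bundles and opposite signs on the other. Two cases remain.

Let $j'\equiv j-1\pmod4$. The two common coordinates give
\begin{equation}\label{eq:before}
	y_1<y_2^i,\qquad y_2<y_3^i .
\end{equation}
Suppose that on $L$ the coordinate $x_{j'}$ is at $b'$. Then $y_3<y_3^{i+1}$, and so $y<y^{i+1}$. We have $i<N$, since the bundle of $\acc$ contains neither active lines nor drains. Thus $L$ belongs to the bundle of $W_{i+1}$, as required.

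The supposition holds for $j=1$, where comparing $x_2$ gives $a=b'$. It also holds for $j=3,4$, where comparing $x_1$ gives $b=b'$. For $j=2$ we only get $a=a'$, and we must exclude $b\ne b'$. In that event $L$ is active for the second wire of an instruction $\iota$, and $W_i$ is the first wire of another instruction $\iota'$ leaving the same state. Since $B_i$ reaches the node $b$, we have $a_1=b<b'=a_1'$. There are $s\in I$, $s'\in I'$ and $\delta>0$ with
$$ (y_1,y_2)=(s_2,\ \delta-s_1-s_2),\qquad(\bar y^i_2,\bar y^i_3)=(s_2',\ -s_1'-s_2'). $$
By \eqref{eq:close}, the first inequality in \eqref{eq:before} gives $s_2<s_2'+\mu$, and the sum of the two gives $s_1>s_1'-2\mu$. This contradicts \eqref{eq:order1}.

Let $j'\equiv j+1\pmod4$. Now the common coordinates give
\begin{equation}\label{eq:after}
	y_2<y_1^i,\qquad y_3<y_2^i .
\end{equation}
Suppose that on $L$ the coordinate $x_{j'}$ is at $a'$. Then $y_1<y_1^{i-1}$, which forces $i>1$. So $L$ belongs to the bundle of $W_{i-1}$ and $y<y^{i-1}$, as required.

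The supposition holds for $j=1,2$, where comparing $x_4$ gives $a=a'$. It also holds for $j=4$, where comparing $x_2$ gives $b=a'$. For $j=3$ we only get $b=b'$, and we must exclude $a\ne a'$. In that event $L$ is active for wire $23$ of an instruction $\iota$, and $W_i$ is wire $24$ of another instruction $\iota'$ entering the same state. Since $B_i$ reaches the node $a$, we have $a_5=a<a'=a_5'$. There are $s\in\varphi(I)$, $s'\in\varphi'(I')$ and $\delta>0$ with
$$ (y_2,y_3)=(\lambda\delta-s_1-s_2,\ s_1),\qquad(\bar y^i_1,\bar y^i_2)=(-s_1'-s_2',\ s_1'). $$
Then \eqref{eq:close} and \eqref{eq:after} give $s_1<s_1'+\mu$ and $s_2>s_2'-2\mu$, contradicting \eqref{eq:order2}.

\emph{Step 2. No drain meets $E$. If an active line meets $E$, its active segment lies in $E$.}

Take $L$ and $i$ as in Step 1, and let $W_i$ be the $k$-th wire of the instruction applied to $(q_m,s^m)$. We have $\delta_k(y)>0$. This is clear if $L$ is active for $W_i$, and otherwise $k\in\{1,24\}$ and $y_1+y_2+y_3>0$. The components of $y-\bar y^i$ are less than $\mu$, the function $\delta_k$ vanishes at $\bar y^i$, and its coefficients lie in $[\frac14,2]$. It follows that
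$$ \|y-\bar y^i\|_{\ell^\infty}<16\mu,\qquad0<\delta_k(y)<6\mu<\eta . $$
Write $y=Y_k(s,\delta)$. The last assertion of Lemma \ref{lem:monotone} gives $\|s-s^m\|_{\ell^\infty}<32\mu=\eta$, so $s\in I$ by (M3). Hence $L$ is active for $W_i$, and in particular it is not a drain. By monotonicity $w^i(y)\le w^i(y^i)=y_3^{i+1}$. Therefore $B_i$ contains the active segment of $L$.

\emph{Step 3. The energy of $E$.}

On any line, the lower and upper ends of the intervals of $E$ are lower and upper ends of boxes. If the line is not active, then $z_j=\zeta(x_j)$ at these points, and $d(L)=0$ by \eqref{eq:dset}. On an active line, Step 2 shows that no end lies in the open active segment. So again $z_j=\zeta(x_j)$ at all ends, and $d(L)=0$. Thus $D(E)=0$. As $E$ does not meet $O$, we conclude that
$$ G_0(E)=-\varepsilon|E\cap K|\le-\varepsilon|B_1\cap K|=-\varepsilon\int_{(0,\kappa)^3}(r_1+r_2+r_3)\,dr\le-\varepsilon\kappa^4 . $$
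\end{proof}

The cube $Q$ has played no role so far. Its purpose is to make every nonzero solution bend.

\begin{lemma}\label{lem:bend}
There is an $\varepsilon_0>0$, depending only on $R$, such that $u_f$ is not finitely valued whenever $\varepsilon\le\varepsilon_0$ and $\min G_0<0$.
\end{lemma}
\begin{proof}
Suppose that $u_f$ is finitely valued, and let $E=\{u_f\ge0\}$. There is a $\tau\in(0,1)$ such that $E=\{u_f>t\}$ for all $t\in(-\tau,0)$. So $E$ minimizes $G_t$ for almost all of these $t$, and by continuity for all $t\in[-\tau,0]$. From $G_0(E)<0$ and \eqref{eq:datum} we get
\begin{equation}\label{eq:small}
	D(E)<\varepsilon|K|\frac{|O\setminus E|}{|O|}\le\varepsilon\min\{1,|O\setminus E|\}.
\end{equation}
The field $z$ vanishes on the connected Lipschitz domain $S'=S\setminus\overline Q$, which contains $O$. By the relative isoperimetric inequality,
$$ \min\{|S'\cap E|,|S'\setminus E|\}\le c_RD(E) $$
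with a constant $c_R$ depending only on $R$. Let $\varepsilon_0=1/(16c_R)$. The inequality $|S'\setminus E|\le c_RD(E)$ is incompatible with \eqref{eq:small}. Hence $|S'\cap E|\le c_RD(E)<\frac1{16}$.

The usual density argument now separates $Q$ from the rest of $E$. Let $Q'$ be the set of points at $\ell^\infty$-distance less than $1$ from $Q$. Let $C_r$, $r\le1$, be the open cube of side $2r$ centred at a point of $\partial Q'$, and put $\nu(r)=|E\cap C_r|$. We have $C_r\subset S'$ and $f=0$ on $C_r$. Comparing $E$ with $E\setminus C_r$ and using the isoperimetric inequality for $J$, we find
$$ 8\nu(r)^{3/4}\le J(\one_{E\cap C_r})\le2\nu'(r) $$
for almost every $r$. So $(\nu^{1/4})'\ge1$ where $\nu>0$, and $\nu(1)<\frac1{16}$ forces $\nu(\frac12)=0$. Thus $E$ has measure zero in a neighbourhood of $\partial Q'$. We may therefore exchange $F=E\cap Q'$ for any set $F'\subset Q$ without affecting the rest of the energy. Since $f=\divergence z$ on $Q'$, minimality gives
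\begin{equation}\label{eq:local}
	D(F)+t|F|\le D(F')+t|F'|\qquad(-\tau\le t\le0).
\end{equation}

Taking $t=0$ and $F'=\emptyset$ shows that $D(F)=0$. By \eqref{eq:dset} and (c), almost every $x_j$-line with $j\ge2$ meets $F$ in the empty set or in $\{0<x_j<1\}$. In the coordinates $(\tilde x_1,x_2,x_3,x_4)$ this means $F=F_1\times(0,1)^3$ up to a null set. The $x_1$-lines then show that $F_1$ is empty or equals $(0,b)$, where $b\le1+x_2$ for almost every $x_2\in(0,1)$. Hence $|F|\le1$.

Finally take $t=-\tau$ and $F'=(0,1+\tau)\times(0,1)^3$. Then $D(F')=\int_0^1(\tau-x_2)^+dx_2=\tau^2/2$. The right-hand side of \eqref{eq:local} equals $-\tau-\tau^2/2$, whereas the left-hand side is at least $-\tau$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:scale}
Theorem \ref{thm:simulation} transfers to $(0,1)^n$ for every $n\ge4$. The minimizer for the datum
$$ x\mapsto2R\,f(2Rx_1-R,\ldots,2Rx_4-R) $$
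is obtained from $u_f$ by the same transformation. For $n=4$ this follows by scaling. For $n>4$ we note in addition that averaging over $x_5,\ldots,x_n$ increases neither term of \eqref{eq:rof}. The $L^2$-norm of the minimizer is divided by $2R$.
\end{remark}

\subsection{Undecidability of piecewise constancy}

An instruction of a \emph{two-counter machine} in the sense of Morita \cite{Mor96} passes from one state to another and refers to one of two counters with values in $\mathbb{N}=\{0,1,\ldots\}$. It tests that the counter is zero, or tests that it is positive, or adds one of $-1,0,1$ to it, provided the result lies in $\mathbb{N}$. The machine is deterministic and reversible if any two distinct instructions that leave the same state, or that enter the same state, are the two tests of one counter. Morita proved that every deterministic counter machine is simulated by a deterministic reversible two-counter machine, with the input encoded in the first counter. Consequently there is such a machine for which
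$$ \mathcal{H}=\{m\in\mathbb{N}:\text{the run from the counter values }(m,0)\text{ accepts}\} $$
is a complete recursively enumerable set. In particular $\mathcal{H}$ is undecidable.

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $\Omega=(0,1)^n$. There are $f_0\in PCP(\Omega)$, a rational polytope $K$, a vector $v\in\mathbb{Q}^n$ and a rational $c>0$ such that, for every $m\in\mathbb{N}$, the datum
$$ f=f_0+c\,\one_{K+2^{-m}v}\in PCP(\Omega) $$
has the following property. If $m\notin\mathcal{H}$, then $u_f=0$. If $m\in\mathcal{H}$, then $u_f$ is not finitely valued.
\end{theorem}
\begin{proof}
We turn Morita's machine into a machine in the sense of Section \ref{sec:prelim}. Discard any instructions leaving $\acc$, and encode the counter value $i$ by $2^{-i}/8$. On the register to which an instruction refers we use
$$
\begin{array}{c|ccccc}
&\text{zero}&\text{positive}&-1&0&+1\\\hline
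64\times\text{interval}&(7,9)&(-1,5)&(-1,5)&(-1,9)&(-1,9)\\
\text{map}&s&s&2s&s&s/2
\end{array}
$$
On the other register we use the interval $(-\frac1{64},\frac9{64})$ and the identity. Conditions (M1)--(M3) hold with $\eta=\frac1{64}$, $\theta=1$ and $\lambda=4$, for every initial point $s^0=(2^{-m}/8,1/8)$.

The field $z$ and the number $R$ do not depend on $m$. The source is the translate of a fixed polytope by $2^{-m}(0,-\frac18,0,\frac18)$. Fix a rational $0<\varepsilon\le\min\{1/R,\varepsilon_0\}$. The assertion now follows from Theorem \ref{thm:simulation} and Remark \ref{rem:scale}.
\end{proof}

\begin{corollary}\label{cor:undecidable}
Let $n\ge4$ and $\Omega=(0,1)^n$. Each of the following properties of $f\in PCP(\Omega)$ is undecidable.
\begin{itemize}
\item[(i)] $f\in\partial J(0)$, that is, $u_f=0$.
\item[(ii)] $u_f$ is constant on each cell of the arrangement of the hyperplanes bounding the polytopes in \eqref{eq:pcp}.
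\item[(iii)] $u_f$ is finitely valued.
\end{itemize}
Furthermore, no algorithm turns every $f\in PCP(\Omega)$ into a finite-dimensional semialgebraic optimization problem with rational coefficients and optimal value $V(f)$.
\end{corollary}
\begin{proof}
For the data of Theorem \ref{thm:main} each of the three properties is equivalent to $m\notin\mathcal{H}$. The number $\|f\|_{L^2}^2$ is rational and computable. Given a reformulation as in the last assertion, Tarski's theorem \cite{Tar51} would let us decide whether $V(f)=\frac12\|f\|^2_{L^2}$. By \eqref{eq:value} this is property (i).
\end{proof}

Property (ii) is the direct analogue of the conclusion of \cite{KSS19}. It holds whenever all the hyperplanes are perpendicular to coordinate axes.

\subsection{The cost of high precision}

If the polytopes in \eqref{eq:pcp} are boxes parallel to the axes, then \cite{KSS19} reduces \eqref{eq:rof} to a convex quadratic program of polynomial size. So $V(f)$ is rational and can be computed exactly in polynomial time \cite{KTK80}. For general polytopes we have the following result.

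\begin{theorem}\label{thm:pspace}
Let $n\ge4$ and $\Omega=(0,1)^n$. Given $f\in PCP(\Omega)$ and $k\in\mathbb{N}$ in unary, the problem of computing $V(f)$ up to an error $2^{-k}$ is PSPACE-hard, and it can be solved in polynomial space.
\end{theorem}
\begin{proof}
\emph{Hardness.} It is PSPACE-hard to decide whether a deterministic Turing machine accepts a given binary tape of length $l$ without leaving it. We first simulate the Turing machine by a deterministic program with two counters in $\{0,\ldots,X\}$, where $X=2^l$. A command of this program applies in a given state if a given counter lies in a given integer interval. It adds a constant to that counter and passes to a new state. The interval and its translate lie in $[0,X]$, and no command leaves the accepting state.

The first counter holds the tape as a binary number, and the head position is part of the state. To access a bit, the program moves the more significant bits to the second counter, starting from the top and using one interval test for each. It then reads and rewrites the exposed bit, and moves the content of the second counter back in unit steps. The program has polynomial size. We may assume that its initial and accepting states are distinct and that both occur in commands.

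Next we make the program reversible by the Euler tour technique of \cite{LMT00}. Give every command two \emph{ports} $\rho,\rho^*$, with $\rho^{**}=\rho$, both referring to its counter. One sits at the state the command leaves and carries its interval and constant. The other sits at the state it enters and carries the translated interval and the opposite constant. Let $\pi$ permute the ports at each state cyclically. The states of the new program are the ports. In state $\rho$, if the counter lies in the interval of $\rho$, it adds the constant of $\rho$ and passes to $\pi(\rho^*)$. Otherwise it passes to $\pi(\rho)$. The at most three commands leaving $\rho$ have disjoint intervals in one counter. The at most three commands entering $\pi(\rho)$ have disjoint image intervals in one counter, namely the interval of $\rho$ and the two parts of its complement. We start at a port of the initial state and stop at a chosen port of the accepting state.

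Consider the undirected graph that joins each configuration of the old program to its successor. The new program stays in the component of the initial configuration. Every configuration has at most one successor, and accepting ones have none. So this component contains an accepting configuration if and only if the old program accepts, and in that case it is a finite tree. The new program walks around this tree and would pass every port at every vertex. Hence the two programs accept the same inputs.

Encode the counter value $i$ by $i/(8X)$ and the integer interval $[i,i']$ by $\frac1{8X}(i-\frac14,i'+\frac14)$, using $[0,X]$ for the counter to which a command does not refer. Let $M_0$ be $(X+1)^2$ times the number of ports. We obtain a machine with $\beta_1=\beta_2=1$ throughout, which satisfies (M1)--(M3) for
$$ \eta=\frac1{32X},\qquad\theta=\frac1{M_0},\qquad\lambda=1+\theta . $$
By the table in Lemma \ref{lem:monotone} we can take $\Lambda=1+6\theta$. An accepting run has $M\le M_0$ steps, so $\Lambda^{24M}\le e^{144}$. Choose $\varepsilon=\theta^2/R$. By Theorem \ref{thm:simulation}, $u_f=0$ if the Turing machine does not accept, and otherwise
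$$ \|u_f\|_{L^2}\ge\frac{\theta^2}{4R^3}\Big(\frac{\eta}{32e^{144}}\Big)^4 . $$
The logarithm of this bound is polynomially bounded in modulus. By Remarks \ref{rem:size} and \ref{rem:scale}, the rescaled datum is computable in polynomial time. So is its squared norm, since $n$ is fixed. In view of \eqref{eq:value}, polynomially many digits of $V$ decide acceptance.

\emph{Polynomial space.} Let $\bar f=\lceil\sum_i|c_i|\rceil$, and let $N_f$ be the number of hyperplanes in the description of $f$. Divide $\Omega$ into cubes of side $h=2^{-N}$. On each cube let $f_h$ be the value of \eqref{eq:pcp} at the centre, rounded towards zero to a multiple of $h$. The cubes meeting one of the hyperplanes have total volume at most $C_nN_fh$, so
$$ \|f-f_h\|_{L^2}\le h+2\bar f\,(C_nN_fh)^{1/2}. $$
By \cite{KSS19} the level sets of $u_{f_h}$ are unions of cubes. In formula \eqref{eq:levels} for $V(f_h)$ we may therefore minimize over such unions only. The resulting integrand is $1$-Lipschitz in $t$, and its Riemann sum over $t\in h\mathbb{Z}$ has error at most $2\bar fh$. Together with \eqref{eq:lipschitz}, this shows that a polynomially bounded $N$ makes the total error less than $2^{-k}$.

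It remains to evaluate the terms of the Riemann sum one after the other. After multiplication by $h^{-n-1}$, each is a minimum over sets of cubes, with cost $h^{-2}$ for every separated pair of neighbours and the integer cost $(t-f_h)/h$ for every selected cube. Up to the sum of the negative costs, this is the value of a minimum cut. With capacities written in unary the network has exponential size, and each bit of it can be computed in polynomial space. Maximum flow with unary capacities reduces in logarithmic space to bipartite matching \cite{CSV84}. Bipartite matching has uniform circuits of quasi-polynomial size and polylogarithmic depth \cite{FGT16}, and hence can be solved in polylogarithmic space. Running this algorithm and recomputing the bits of its input on demand requires only polynomial space.
\end{proof}

\begin{remark}
By \eqref{eq:value} and Theorem \ref{thm:pspace}, the set of $f\in PCP(\Omega)$ with $u_f\ne0$ is recursively enumerable. Deciding property (i) of Corollary \ref{cor:undecidable} is therefore exactly as hard as the halting problem.
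\end{remark}

\section{Conclusion}\label{sec:conclusion}

For rectilinear data, \cite{LMM17,KSS19} make the $\ell^1$-anisotropic ROF model a finite problem. We have shown that for polyhedral data in dimension $n\ge4$ it encodes arbitrary computations. For small $\varepsilon$, the argument comes down to the two chains of implications
\begin{align*}
	\text{the machine does not accept}&\stackrel{\text{Lem.~\ref{lem:reject}}}{\Longrightarrow}f\in\partial J(0)\Longrightarrow u_f=0,\\
	\text{the machine accepts}&\stackrel{\text{Lem.~\ref{lem:accept}}}{\Longrightarrow}\min G_0<0\stackrel{\text{Lem.~\ref{lem:bend}}}{\Longrightarrow}u_f\text{ is not finitely valued}.
\end{align*}
The construction spends two dimensions on the registers, one on the variable $\delta$ that makes the dynamics order preserving, and one on the direction of the wires. It does not settle the cases $n=2,3$, nor the corresponding question for isotropic total variation.

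\end{document}
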